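# A One-Step Contraction Proves Exponential Convergence of Probabilistic Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic bisection algorithm (PBA) locates a point of the unit interval from noisy comparisons by repeatedly querying the median of its belief. Wang, Cheng and Xu (2026) showed that its expected error after $n$ queries is at most $3e^{-Cn}$ for every fixed root, where $C$ depends only on the noise level $p$. We give a short, self-contained proof of this theorem. We exhibit a function of two posterior masses whose conditional expectation shrinks by a fixed factor at every query. The verification has two cases, each an average of two numbers, and uses no stopping times, concentration inequalities or discretization. It also gives the explicit constant $C=p^2(1-2p)^6/32$.

## 1. Introduction

Binary search finds a point of $[0,1]$ to accuracy $2^{-n}$ with $n$ comparisons, provided that every answer is correct. When answers can be wrong, no part of the interval can be discarded safely. The probabilistic bisection algorithm (PBA; Horstein, 1963) therefore keeps a probability density on $[0,1]$, queries its median, and shifts mass toward the side that the answer indicates. The basic question is whether its error still decays geometrically.

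Early results answered variants of this question. Burnashev & Zigangirov (1974) treated a version of the algorithm whose queries lie on a grid. Waeber et al. (2013) treated the original algorithm, with the error averaged over a random root. For a fixed root, Frazier et al. (2019) proved almost sure geometric convergence, assuming that the answers are strictly more reliable than the update rule supposes and that no query hits the root. Wang et al. (2026) obtained the result considered here: **for the original PBA, the expected error is at most $3e^{-Cn}$, uniformly over all fixed roots.**

Both fixed-root analyses follow the queries over many rounds, because a single round need not improve the quantity they track. Frazier et al. count the rounds in which one side of the root holds well over half of the mass, and then decompose the trajectory into excursions. Wang et al. use random walk estimates and optional stopping to count how often the queries cross the root. They then examine the rounds after each crossing, apply optional stopping again, and invoke the Azuma–Hoeffding inequality. A grid argument and a separate lemma for endpoint roots finish their proof.

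We show that **it is enough to analyze one round.** After a reweighting, the square root of the posterior ratio studied by Wang et al. contracts in expectation wherever the query falls. Markov's inequality and one integral then give the theorem, including for roots at the endpoints.

Section 2 states the theorem and proves the contraction, and Section 3 concludes. Appendix A carries out the final integration. Appendix B, which the proof does not need, discusses noise levels below $p$.

## 2. Convergence Rate of PBA

### 2.1. Setup

Fix a root $\theta\in[0,1]$ and a noise level $p\in(0,1/2)$, and write
$$q:=1-p,\qquad d:=q-p.$$
The *correct label* of a query $X$ is $1$ if $X>\theta$ and $0$ if $X<\theta$. At $X=\theta$, Wang et al. assign the label $1$. We allow either fixed convention there, so that the model is closed under reflection. Each response is the correct label, flipped with probability $p$ independently of the past.

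**Probabilistic Bisection Algorithm (PBA).** Start from the density $f_0\equiv1$ on $[0,1]$, and let $\mu_n$ be the probability measure with density $f_n$. In round $n+1$, query the median $X_{n+1}$ of $\mu_n$ and observe the response $Y_{n+1}$. Obtain $f_{n+1}$ as follows.

1. If $Y_{n+1}=1$, multiply $f_n$ by $2q$ on $[0,X_{n+1}]$ and by $2p$ on $(X_{n+1},1]$.
2. If $Y_{n+1}=0$, multiply $f_n$ by $2p$ on $[0,X_{n+1}]$ and by $2q$ on $(X_{n+1},1]$.

Every $f_n$ is positive, so the median is unique. The estimator after $n$ rounds is $\widehat\theta_n:=X_{n+1}$. We write $\mathbb E_n$ for expectation given the first $n$ responses.

### 2.2. Exponential Convergence Rate

The following is Theorem 1 of Wang et al. (2026), with the constant made explicit.

**Theorem 1.** *For every $p\in(0,1/2)$, $\theta\in[0,1]$ and $n\ge0$,*
$$\mathbb E|\widehat\theta_n-\theta|\le 3e^{-Cn},\qquad\text{where } C:=\frac{p^2(1-2p)^6}{32}.$$

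**Key Difficulty and Approach.** We prove the tail bound
$$\mathbb P(\widehat\theta_n>x)\le\frac87\cdot\frac{(1-\theta)^{1/2-t}}{\sqrt{x-\theta}}\;e^{-Cn}\qquad(\theta<x<1),\tag{1}$$
where $t\le1/32$ is a positive constant defined below. Integrating (1) and its mirror image gives Theorem 1 (Appendix A).

The natural quantity to track is the ratio of the posterior mass beyond $x$ to the mass between $\theta$ and $x$. The difficulty is that this ratio stalls. It does not move when the query is left of the root, and it may barely move when the query is just right of the root. We add one weight for each of these two situations.

### 2.3. Analysis of a Single Query

Fix $x$ with $\theta<x<1$, and define the positive quantities
$$a_n:=\mu_n\big((\theta,x]\big),\qquad b_n:=\mu_n\big((x,1]\big),\qquad S_n:=a_n+b_n,\qquad R_n:=\sqrt{b_n/a_n}.$$
Set
$$\eta:=\frac{d^4}{8},\qquad t:=p^2\eta,\qquad w(s):=1-\eta\,\mathbf 1\{s\ge q\}.$$
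Then $\eta\le1/8$, $t\le1/32$ and $C=td^2/4$. Our potential is
$$V_n:=w(S_n)\,S_n^{-t}\,R_n.$$

**Proposition 1.** *If the correct label of $X_{n+1}$ is $1$, then $\mathbb E_nR_{n+1}\le w(S_n)R_n$, and a wrong response gives $R_{n+1}\ge R_n$.*

**Proposition 2.** *For every $n\ge 0$, we have $\mathbb E_nV_{n+1}\le(1-C)V_n$.*

**Implications.** If $\widehat\theta_n>x$, then $b_n>1/2>a_n$, so $V_n\ge1-\eta\ge7/8$. Markov's inequality and Proposition 2 give
$$\mathbb P(\widehat\theta_n>x)\le\frac87\,\mathbb EV_n\le\frac87\,e^{-Cn}V_0\le\frac87\,e^{-Cn}(1-\theta)^{-t}\sqrt{\frac{1-x}{x-\theta}}.$$
Since $1-x\le1-\theta$, this proves (1).

*Remark 1 (Motivation for $V_n$).* A query left of the root tends to increase $S_n$, and the factor $S_n^{-t}$ records this as progress. For a query right of the root, a *wrong* response produces $S_{n+1}\ge q$, and from such a state the ratio contracts by the factor $1-\eta$. The weight $w$ credits this gain one round in advance. The exponent $t$ is small enough that the gain outweighs any loss in $S_n^{-t}$.

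*Remark 2 (Origin of the Ingredients).* Posterior odds were used as a potential by Burnashev & Zigangirov (1974); see also Nowak (2011). Frazier et al. (2019) split the interval at $\theta$ and $x$, and obtained progress from the rounds in which $S_n$ exceeds $1/2$ by a fixed margin. The ratio $b_n/a_n$ is the quantity $M_n$ of Wang et al. (2026), and Proposition 1 is a square-root counterpart of their drift computation for $\ln M_n$. Fractional powers of posterior masses, with the factor that appears in Case 1 below, occur in Lalitha et al. (2020). Inequality (3) uses Le Cam's classical comparison of Hellinger affinity with total variation. Proposition 2 is a geometric drift condition in the sense of Meyn & Tweedie (2009). Our contribution is the weight $w(S_n)S_n^{-t}$, which makes every round contract.

In both proofs we drop the index $n$, write $X:=X_{n+1}$, and mark quantities at time $n+1$ with a prime.

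**Proof of Proposition 1.** Here $X\ge\theta$. Let $u$ and $v$ be the fractions of the masses $a$ and $b$ that lie left of $X$. The mass right of $X$ is $1/2$, so
$$(u,v)=\Big(\frac{S-1/2}{a},\,0\Big)\ \text{ if }X\le x,\qquad (u,v)=\Big(1,\,1-\frac1{2b}\Big)\ \text{ if }X>x.$$
Since $a,b,S\le1$, in both cases
$$u-v\ge S-\tfrac12\ge0.\tag{2}$$

Put $\alpha:=p+du$ and $\beta:=p+dv$, so that $p\le\beta\le\alpha\le q$. A correct response multiplies $(a,b)$ by $(2\alpha,2\beta)$, and a wrong one multiplies it by $(2(1-\alpha),2(1-\beta))$. Hence
$$\frac{R'}{R}=\begin{cases}\sqrt{\beta/\alpha}\le1&\text{(correct response, probability }q),\\[2pt]\sqrt{(1-\beta)/(1-\alpha)}\ge1&\text{(wrong response, probability }p).\end{cases}$$
This proves the second claim.

Lowering the probability of the smaller value from $q$ to $\alpha$ can only increase the mean. Together with the Cauchy–Schwarz inequality, this gives
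$$\frac{\mathbb E_nR'}{R}\le\sqrt{\alpha\beta}+\sqrt{(1-\beta)(1-\alpha)}\le\sqrt{(\alpha+1-\beta)(\beta+1-\alpha)}\le1-\frac{(\alpha-\beta)^2}{2}.\tag{3}$$
The right side is always at most $1$. If $S\ge q$, then (2) gives $\alpha-\beta\ge d(q-\frac12)=d^2/2$, so it is at most $1-\eta$. $\square$

**Proof of Proposition 2.**

**Case 1, the correct label is $0$.** Here $X\le\theta$, so the density on all of $(\theta,1]$ is multiplied by a single factor. This factor is $2q$ with probability $q$ and $2p$ with probability $p$. Thus $R'=R$. Also $S\le1/2$, so $w(S)=1\ge w(S')$. Therefore
$$\frac{\mathbb E_nV'}{V}\le q(2q)^{-t}+p(2p)^{-t}=\frac{(1+d)^{1-t}+(1-d)^{1-t}}{2}\le1-\frac{t(1-t)d^2}{2}\le1-C.$$
The middle inequality comes from the binomial series: the odd terms cancel, and $\binom{1-t}{k}<0$ for every even $k\ge2$.

**Case 2, the correct label is $1$.** Here $X\ge\theta$. With probability $p$ the response is wrong. In that event $S'\ge\mu'((X,1])=q$, and $R'\ge R$ by Proposition 1. Using the first claim of Proposition 1, and then $w\le1$, we get
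$$\mathbb E_n\big[w(S')R'\big]=\mathbb E_nR'-\eta\,\mathbb E_n\big[R'\,\mathbf 1\{S'\ge q\}\big]\le\big(w(S)-p\eta\big)R\le(1-p\eta)\,w(S)R.$$
Either response gives $S'\ge2pS$. Bernoulli's inequality gives $(2p)^{-t}\le1+t/(2p)=1+p\eta/2$. Therefore
$$\frac{\mathbb E_nV'}{V}\le(2p)^{-t}(1-p\eta)\le1-\frac{p\eta}{2}\le1-C.\qquad\square$$

## 3. Conclusion and Further Remarks

Exponential convergence of PBA at a fixed root follows from an inequality about a single query. The higher-dimensional results of Wang et al. (2026) use their one-dimensional analysis only through the statement of Theorem 1, so the present proof can be substituted there. We have not optimized $C$, and we leave open the best exponent that holds uniformly in the root.

## References

Burnashev, M. V. and Zigangirov, K. Sh. An interval estimation problem for controlled observations. *Problemy Peredachi Informatsii*, 10(3):51–61, 1974.

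Frazier, P. I., Henderson, S. G., and Waeber, R. Probabilistic bisection converges almost as quickly as stochastic approximation. *Mathematics of Operations Research*, 44(2):651–667, 2019. arXiv:1612.03964.

Horstein, M. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9(3):136–143, 1963.

Lalitha, A., Khina, A., and Javidi, T. Causal posterior matching and its applications. arXiv:2012.03492, 2020.

Meyn, S. and Tweedie, R. L. *Markov Chains and Stochastic Stability*. Cambridge University Press, second edition, 2009.

Nowak, R. D. The geometry of generalized binary search. *IEEE Transactions on Information Theory*, 57(12):7893–7906, 2011. arXiv:0910.4397.

Schalkwijk, J. P. M. A class of simple and optimal strategies for block coding on the binary symmetric channel with noiseless feedback. *IEEE Transactions on Information Theory*, 17(3):283–287, 1971.

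Veugen, T. Proof of the median paths. CWI repository, ir.cwi.nl/pub/25371.

Waeber, R., Frazier, P. I., and Henderson, S. G. Bisection search with noisy responses. *SIAM Journal on Control and Optimization*, 51(3):2261–2279, 2013.

Wang, G., Cheng, Y., and Xu, H. Probabilistic bisection algorithm provably achieves exponential convergence. In *Proceedings of the 43rd International Conference on Machine Learning*, PMLR 306, 2026.

## A. Proof of Theorem 1

Integrating (1) over $x\in(\theta,1)$ gives
$$\mathbb E(\widehat\theta_n-\theta)_+=\int_\theta^1\mathbb P(\widehat\theta_n>x)\,\mathrm dx\le\frac{16}{7}(1-\theta)^{1-t}e^{-Cn}.$$
This also holds for $\theta=1$, where both sides vanish.

Reflecting the interval and exchanging the two labels turns a run of PBA with root $\theta$ into a run with root $1-\theta$ and the opposite tie convention. Both conventions were allowed above, so
$$\mathbb E(\theta-\widehat\theta_n)_+\le\frac{16}{7}\,\theta^{1-t}e^{-Cn}.$$
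By concavity, $\theta^{1-t}+(1-\theta)^{1-t}\le2^t\le 1+t\le33/32$. Adding the two bounds gives
$$\mathbb E|\widehat\theta_n-\theta|\le\frac{33}{14}\,e^{-Cn}\le3e^{-Cn}.\qquad\square$$

## B. Discussion on Lower Noise Levels

Suppose that the update still uses $p$, but the conditional probability of a wrong response, given the past, lies in $[r,p]$ for some $r>0$. Then Theorem 1 holds with $C=pr\,d^6/32$, by the same proof with $t:=pr\eta$.

- Proposition 1 uses only that a correct response has probability at least $q$.
- In Case 1, lowering the flip probability lowers the bound, because $(2q)^{-t}<(2p)^{-t}$.
- In Case 2, the gain $p\eta$ becomes $r\eta$, while $(2p)^{-t}\le1+r\eta/2$. The resulting factor is at most $1-r\eta/2\le1-C$.

Wang et al. (2026, Appendix B) remark that their results extend to all flip probabilities at most $p$. In such an extension, **the constant $C$ cannot depend on $p$ alone**, so some dependence on $r$ is necessary. The following example uses one of the special noise levels at which the medians follow a regular pattern (Schalkwijk, 1971; see also Veugen).

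Take $p=(3-\sqrt5)/4$, for which $8pq^2=1$. Let $\theta=1/2$, with label $1$ at the root, and flip the responses independently with probability $r\le p$. Whenever the density equals $1$ on $(1/2,1]$, the query is $1/2$. Three correct responses then change the density there to $2p$, then $4pq$, then $8pq^2=1$. Here the second and third queries lie left of $1/2$, because $2p<1$ and $4pq<1$.

After $3m$ correct responses and one wrong response, the density on $(1/2,1]$ is therefore $2q$, and the median is $1-1/(4q)=\theta+d/(4q)$. Taking $n=3m+1\ge7$ and $r=1/n<p$, we obtain
$$\mathbb E|\widehat\theta_n-\theta|\ge\frac{d}{4q}\cdot\frac1n\Big(1-\frac1n\Big)^{n-1}\ge\frac{d}{4eqn}.$$
Hence no bound $3e^{-Cn}$ with $C>0$ holds simultaneously for all $r\in(0,p]$. This does not affect Theorem 1, in which the flip probability is exactly $p$.

The example also explains the weight $w$. Along this cycle of correct responses, $R_n$ is constant and $S_n$ is periodic, so the contraction of any potential built from them has to come from the wrong responses.
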